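# Treating Interference as Noise on the Discrete Two-User Interference Channel: A Larger Optimality Regime and Exact Capacity Regions

Claude

*Autonomous unpublished manuscript*

*Abstract:* **Farsani's noisy interference theorem gives conditions under which treating interference as noise (TIN) achieves the sum capacity of a two-user Interference Channel (IC). For finite alphabets, we prove a single-letter outer bound on the capacity region that gives the same conclusion under strictly weaker conditions and also covers weighted sum rates. Three applications follow. First, on a binary channel with fixed cross gains $a,b\in(0,1)$ and a sufficiently weak signal, the new conditions hold if $a^2+b^2<1$, and TIN is strictly suboptimal if $a^2+b^2>1$. The earlier conditions already fail when $a+b>1$. Second, TIN achieves the sum capacity of the binary skewed-Z IC throughout its very weak interference regime. Third, TIN with time sharing achieves the entire capacity region on an explicit open set of channels. This set contains all sufficiently small perturbations, in any fixed generic direction, of two non-interfering links with strictly positive transition matrices of full row rank.**

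## I. INTRODUCTION

A basic question about the two-user IC is when the receivers lose nothing by treating interference as noise. For the Gaussian channel, a noisy interference regime in which TIN achieves the sum capacity was found in [2, 3, 4]. Farsani [1] extended the argument to general channels by giving each receiver a virtual output that depends only on its own transmitter. Liu, Nair and Xia [5] derived a related genie-based bound; see also [6]. With it they determined the sum capacity of the binary skewed-Z IC on part of its very weak interference regime.

Two recent papers are closest to this one. Qu, Fan, Chen, Wang and Dong [7] proved that TIN achieves the sum capacity near any product of strictly positive links of full row rank, for any number of users. For two users, they do so by verifying the conditions of [1]. Tan and Jafar [8] enlarged the Gaussian regime by a converse based on rotations of Gaussian observations. An outer bound combining genies with auxiliary receivers [9] has also been presented in [10]. We know that manuscript only through its description in [7] and make no comparison with it.

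In this paper, we enlarge the noisy interference regime for finite-alphabet channels. The theorem of [1] requires a virtual output *alone* to be more informative than the unintended receiver *together with* that receiver's virtual output. We show that two weaker comparisons suffice, one between the single outputs and one between the pairs. The virtual outputs may also depend on the input distribution, and the rates may have arbitrary nonnegative weights (Theorems 1 and 2). The key step adapts an idea of [8] to channels without Gaussian structure.

Next, we show that the enlargement is strict, and that it reaches the true threshold for a binary family in the weak-signal limit (Theorem 3). The same family shows that the very weak interference conditions of [1, 5] do not imply optimality of TIN. For the binary skewed-Z IC, however, we prove that they do (Theorem 4). Finally, for two users and generic weak perturbations, we strengthen the conclusion of [7] from the sum capacity to the whole capacity region (Theorem 5 and Corollary 1).

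Section II fixes the model and recalls the earlier conditions. Section III contains the results and their proofs.

## II. CHANNEL MODEL

Logarithms are natural, $h$ is the binary entropy function, and $\{i,j\}=\{1,2\}$.

*The Two-User IC:* The channel is memoryless, with finite input and output alphabets and marginals $W_i(y_i|x_1,x_2)$. Transmitter $i$ sends an independent message to receiver $i$. Let $\mathcal C$ be the capacity region under vanishing average error probability. The TIN region $\mathcal T\subseteq\mathcal C$ is the convex hull of the rectangles $0\le R_i\le I(X_i;Y_i)$ over product input distributions $P=P_1P_2$. For weights $w_1,w_2\ge0$, put

$$C_w=\max_{R\in\mathcal C}\,(w_1R_1+w_2R_2),\qquad T_w=\max_P\sum_i w_iI(X_i;Y_i).$$

We write $C$ and $T$ when $w_1=w_2=1$.

*Virtual Outputs:* An *extension* is a pair of channels $L_i(y_i,\tilde y_i|x_1,x_2)$ such that the $y_i$-marginal of $L_i$ is $W_i$ and its $\tilde y_i$-marginal depends only on $x_i$. Throughout,

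$$S_i=(Y_i,\tilde Y_i).$$

Theorem 1 of [1] states that $C=T$ if a single extension has two properties. The first, obtained by conditioning [1, eq. (5)] on $X_j=x_j$, is

$$I(U;S_j|X_j=x_j)\le I(U;\tilde Y_i)\qquad\text{for all } i,\ x_j,\ P_{UX_i}.\tag{1}$$

The second is

$$I(X_i;\tilde Y_i|Y_i,Q)=0,\ \ i=1,2,\quad\text{at a maximizer } P_QP_{X_1|Q}P_{X_2|Q}\text{ of }\sum_iI(X_i;S_i|Q).\tag{2}$$

*Very Weak Interference:* The IC has very weak interference [1, 5] if

$$I(V_i;Y_j|X_j)\le I(V_i;Y_i),\quad i=1,2,\qquad\text{for all } P_{V_1X_1}P_{V_2X_2}.\tag{3}$$

Under (3), the largest sum rate in the Han–Kobayashi region [11] equals $T$ [1, Corollary 1].

## III. MAIN RESULTS

### III.A) A Larger Noisy Interference Regime for the General IC

***Definition:*** *An extension is admissible if*

$$I(U;Y_j|X_j=x_j)\le I(U;\tilde Y_i)\qquad\text{for all } i,\ x_j,\ P_{UX_i}.\tag{4}$$

Thus $\tilde Y_i$ must be less noisy [13] than each original cross link from $X_i$. Unlike (1), the left side does not contain $\tilde Y_j$. We first recall the standard fact that the less noisy order is preserved under products.

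***Lemma 1)*** *For $k=1,\dots,m$, let the channel $X_k\to O'_k$ be less noisy than $X_k\to O_k$. If these channels act independently, then $I(A;O^m)\le I(A;O'^m)$ for every joint distribution of $(A,X^m)$.*

*Proof of Lemma 1)* Take all outputs conditionally independent given $(A,X^m)$, and let $D_k=(O^{k-1},O'^m_{k+1})$. Conditioning on $D_k$ changes the law of $(A,X_k)$ but not the two channels at position $k$. Hence $I(A;D_k,O_k)\le I(A;D_k,O'_k)$. Apply this for $k=m,\dots,1$. ∎

***Theorem 1)*** *Assign an admissible extension $L^P$ to each product input distribution $P$. Then $\mathcal C$ lies in the closed convex hull of the nonnegative pairs satisfying*

$$R_1\le I(X_1,V_2;S_1|V_1),\qquad R_2\le I(X_2,V_1;S_2|V_2)\tag{5}$$

*for some $P_{V_1X_1}P_{V_2X_2}$. Here the outputs are generated by $L^P$ with $P=P_{X_1}P_{X_2}$.*

*Proof of Theorem 1)* Since $(V_1,X_1)$ and $(V_2,X_2)$ are independent,

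$$I(X_i,V_j;S_i|V_i)=I(X_i;S_i|V_i)+I(V_j;S_i|X_i).\tag{6}$$

Consider a code of length $n$, and let $P_t$ be the law of $(X_{1,t},X_{2,t})$, which is a product. Generate $S_{i,t}$ from these inputs through $L_i^{P_t}$, independently over $i$ and $t$. This preserves the law of $(X_1^n,X_2^n,Y_i^n)$ for each $i$. Define

$$V_{1,t}=\tilde Y_{1,t+1}^n,\qquad V_{2,t}=\tilde Y_2^{t-1}.$$

The pairs $(X_1^n,\tilde Y_1^n)$ and $(X_2^n,\tilde Y_2^n)$ are independent, and neither auxiliary contains an output from time $t$. So the variables at time $t$ have a distribution of the form allowed in (5).

We have

$$\begin{aligned}
I(X_1^n;Y_1^n)&\le\sum_t\Big[I(V_{1,t};Y_{1,t}|Y_1^{t-1})+I(X_1^n;Y_{1,t}|Y_1^{t-1},V_{1,t})\Big]\\
&\overset{(a)}=\sum_t\Big[I(Y_1^{t-1};\tilde Y_{1,t}|V_{1,t})+I(X_1^n;Y_{1,t}|Y_1^{t-1},V_{1,t})\Big]\\
&\overset{(b)}\le\sum_tI(X_1^n,Y_1^{t-1};S_{1,t}|V_{1,t})\\
&\overset{(c)}=\sum_t\Big[I(X_{1,t};S_{1,t}|V_{1,t})+I(Y_1^{t-1};S_{1,t}|X_1^n)\Big].
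\end{aligned}\tag{7}$$

Step (a) is the Csiszár–Körner sum identity. Step (b) enlarges both current outputs to $S_{1,t}$ and uses the chain rule. Step (c) uses two facts. The law of $S_{1,t}$ given $(X_1^n,V_{1,t})$ depends only on $X_{1,t}$. Also, given $X_1^n$, the variable $V_{1,t}$ is independent of $(Y_1^{t-1},S_{1,t})$.

Now condition on $X_1^n=x_1^n$. Both $Y_1^{t-1}$ and $\tilde Y_2^{t-1}$ are then outputs of product channels with input $X_2^{t-1}$, and they are independent of $S_{1,t}$ given that input. By (4) and Lemma 1 with $A=S_{1,t}$,

$$I(Y_1^{t-1};S_{1,t}|X_1^n)\le I(V_{2,t};S_{1,t}|X_1^n)=I(V_{2,t};S_{1,t}|X_{1,t}).\tag{8}$$

The equality holds because the law of $(V_{2,t},S_{1,t})$ given $X_1^n$ depends only on $X_{1,t}$. Combining (6)–(8) gives

$$I(X_1^n;Y_1^n)\le\sum_tI(X_{1,t},V_{2,t};S_{1,t}|V_{1,t}).$$

Exchanging the users and reversing time interchanges $V_{1,t}$ and $V_{2,t}$. The corresponding bound for user 2 therefore holds with the same auxiliaries. Fano's inequality and averaging over $t$ complete the proof. ∎

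We can now state the enlarged regime.

***Theorem 2)*** *Fix $w_1,w_2\ge0$. Suppose that for every product input distribution $P$ there is an admissible extension such that, under $P$,*

$$w_jI(V_i;S_j|X_j)\le w_iI(V_i;S_i)\qquad\text{for } i=1,2\text{ and all } P_{V_i|X_i},\tag{9}$$

$$\sum_iw_iI(X_i;S_i)\le T_w.\tag{10}$$

*Then $C_w=T_w$. Condition (10) holds in particular if $I(X_i;\tilde Y_i|Y_i)=0$ under $P$ for both $i$.*

*Proof of Theorem 2)* By (6) and the Markov chain $V_i\to X_i\to S_i$, the weighted sum of the bounds in (5) equals

$$\sum_iw_iI(X_i;S_i)+\sum_i\Big[w_jI(V_i;S_j|X_j)-w_iI(V_i;S_i)\Big].$$

This is at most $T_w$ by (9) and (10), and TIN achieves $T_w$. ∎

***Remarks 1:***

1. For finite alphabets, Theorem 2 contains [1, Theorem 1]. Consider the chain
$$I(U;Y_j|X_j=x_j)\le I(U;S_j|X_j=x_j)\le I(U;\tilde Y_i)\le I(U;S_i).$$
The outer inequalities always hold, and the middle one is (1). Condition (4) compares only the first and third terms. With equal weights, (9) compares only the second and fourth, and only on average over $x_j$. Finally, (2) implies (10) for every $P$.

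2. The accounting in (7) follows an idea of Tan and Jafar [8]. They pass in steps from a cross observation to a direct output, bounding one term by keeping only the observations of the intended input and another by conditioning on that input. Here the sum identity and the two opposite time directions replace their rotations. If (4), (9) and $I(X_i;\tilde Y_i|Y_i)=0$ are tested on Gaussian laws only, one obtains the conditions of [8, Theorem 2]. We claim no new result for the Gaussian channel.

### III.B) Strictness and Sharpness on a Binary Channel

Let all inputs and outputs take values in $\{-1,1\}$, with

$$\mathbb E[Y_1|x_1,x_2]=\tau(x_1+ax_2),\qquad \mathbb E[Y_2|x_1,x_2]=\tau(bx_1+x_2).\tag{11}$$

The following expansion lets us compare channels uniformly over all auxiliaries.

***Lemma 2)*** *Let a channel from $X\in\{-1,1\}$ to a finite output $O$ have law $c(o)+\tau x\,e(o)$. Assume that $e$ is fixed and $c=c_0+O(\tau)$ for a fixed strictly positive distribution $c_0$. Define its strength as $\gamma=\sum_oe(o)^2/c_0(o)$. Then, uniformly over $P_{VX}$,*

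$$I(V;O)=\tfrac12\gamma\tau^2\,(1+O(\tau))\operatorname{Var}(\mathbb E[X|V]).$$

*Proof of Lemma 2)* Let $H(m)$ be the output entropy when the input mean is $m$. Then $H''(m)=-\tau^2\sum_o e^2/(c+\tau me)=-\gamma\tau^2(1+O(\tau))$ uniformly on $[-1,1]$. Apply Taylor's theorem to $I(V;O)=H(\mathbb EX)-\mathbb E\,H(\mathbb E[X|V])$. ∎

***Theorem 3)*** *Fix $a,b\in(0,1)$. For all sufficiently small $\tau>0$, the channel (11) has very weak interference, and the following hold.*

1. *If $a^2+b^2<1$, then Theorem 2 applies and $C=T$.*
2. *If $a^2+b^2>1$, then $C>T$.*
3. *If $a+b>1$, then no extension satisfies both (1) and (2).*

*Proof of Theorem 3)* The direct links, averaged over any interfering input, have strength $1$. The cross links have strengths $a^2$ and $b^2$. Lemma 2 therefore gives (3).

We next locate the TIN optimum. Put $m_i=\mathbb EX_i$ and $\phi(t)=\log2-h(\frac{1+t}2)=t^2/2+O(t^4)$. Then

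$$I(X_1;Y_1)=\mathbb E\,\phi(\tau(X_1+am_2))-\phi(\tau(m_1+am_2)),$$

and similarly for user 2. The TIN sum rate is thus an even function of $(m_1,m_2)$ with Hessian $-\tau^2\mathrm{Id}+O(\tau^4)$. For small $\tau$, uniform inputs are its unique maximizer.

*Part 1.* Choose $\beta_1>b$ and $\beta_2>a$ with $\beta_1^2+\beta_2^2<1$. For inputs with means $m_1,m_2$, define

$$L_1(y,\tilde y|x_1,x_2)=\tfrac14\Big[\big(1+\tau(x_1+am_2)y\big)(1+\beta_1y\tilde y)+\tau a(x_2-m_2)y\Big],$$

and define $L_2$ symmetrically. For small $\tau$, $L_1$ is positive. Its $y$-marginal is $W_1$, and its $\tilde y$-marginal is $\frac12[1+\beta_1\tau(x_1+am_2)\tilde y]$. The latter has strength $\beta_1^2>b^2$, which gives (4).

Averaging $L_1$ over $X_2$ removes the last term. So $X_1\to Y_1\to\tilde Y_1$ is a Markov chain, which with its counterpart for user 2 gives (10).

For fixed $x_1$, the channel $X_2\to S_1$ has $e=ay/4$ and $c_0=(1+\beta_1y\tilde y)/4$. Its strength is $a^2/(1-\beta_1^2)<1$, which gives (9). The remaining comparisons are symmetric, and all error terms are uniform in $m_1,m_2$.

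*Part 2.* Over two channel uses, send $X_1^2=(\xi_1,\xi_1)$ and $X_2^2=(\xi_2,-\xi_2)$, where $\xi_1,\xi_2$ are independent uniform signs. Then

$$I(\xi_1;Y_1^2)=2\phi(\tau)-I(Y_{1,1};Y_{1,2})+I(Y_{1,1};Y_{1,2}|\xi_1).$$

The two outputs have covariance $\tau^2(1-a^2)$, and conditional covariance $-\tau^2a^2$ given $\xi_1$. Two signs with means $O(\tau)$ and covariance $k\tau^2$ have mutual information $k^2\tau^4/2+o(\tau^4)$. Hence

$$I(\xi_1;Y_1^2)=2\phi(\tau)+(a^2-\tfrac12)\tau^4+o(\tau^4).$$

The same holds for user 2 with $b$ in place of $a$. Since $T=2\phi(\tau)$, TIN on the two-letter channel gives

$$2C\ge2T+(a^2+b^2-1)\tau^4+o(\tau^4).$$

*Part 3.* Suppose (1) and (2) hold. The maximizer in (2) then attains $T$, so its inputs are uniform for almost every value of $Q$. Thus $X_i\to Y_i\to\tilde Y_i$ is a Markov chain under uniform inputs, which we now fix. It follows that $\mathbb E[X_i|\tilde Y_i]=\tau\,\mathbb E[Y_i|\tilde Y_i]$.

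Let $\|\cdot\|$ be the $L^2$ norm and $\rho_i=\|\mathbb E[Y_i|\tilde Y_i]\|$. The variable $G=Y_1-\mathbb E[Y_1|\tilde Y_1]$ has $\|G\|^2=1-\rho_1^2$. Since $\tilde Y_1$ is independent of $X_2$,

$$\tau a=\mathbb E[X_2G]\le\sqrt{1-\rho_1^2}\;\|\mathbb E[X_2|X_1,S_1]\|.$$

In (1), take a sign $U$ with $\mathbb E[U|X_2]=\delta X_2$. Any observation $O$ of $X_2$ has $I(U;O)=\mathbb E\,\phi(\delta\,\mathbb E[X_2|O])$. Averaging (1) over $x_1$, dividing by $\delta^2$ and letting $\delta\to0$ gives

$$\|\mathbb E[X_2|X_1,S_1]\|\le\|\mathbb E[X_2|\tilde Y_2]\|=\tau\rho_2.$$

Therefore $a\le\rho_2\sqrt{1-\rho_1^2}$, and symmetrically $b\le\rho_1\sqrt{1-\rho_2^2}$. The Cauchy–Schwarz inequality now gives $a+b\le1$. ∎

***Remark 2:*** Taking $a=b=2/3$ shows that Theorem 2 covers channels that no choice of virtual outputs in [1] can cover. Taking $a=b=3/4$ gives a channel with very weak interference whose sum capacity exceeds the Han–Kobayashi sum rate. Two-letter improvements on the Han–Kobayashi region were first found in [12], for weighted sum rates of one-sided channels.

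### III.C) The Binary Skewed-Z IC

Up to relabeling of symbols, the binary skewed-Z IC of [5] is

$$Y_1=X_1(1-N_1X_2),\qquad Y_2=X_2(1-N_2X_1),\tag{12}$$

where $X_i\in\{0,1\}$ and the $N_i$ are independent Bernoulli($p_i$) noises.

Let $\mathsf Z_s$ be the channel that always preserves a $0$ and preserves a $1$ with probability $s$. It is a degraded version of $\mathsf Z_{s'}$ when $s\le s'$. Its mutual information at a Bernoulli($u$) input is

$$J_s(u)=h(su)-u\,h(s).$$

If $\Pr(X_j=1)=\pi_j$, the direct link of user $i$ is $\mathsf Z_{1-p_i\pi_j}$. Its cross link is constant when $x_j=0$ and equivalent to $\mathsf Z_{p_j}$ when $x_j=1$. So (3) holds exactly when $p_1+p_2\le1$. To our knowledge, the sum capacity was previously known only on part of this triangle, namely $p_1+p_2+3p_1p_2\le1$ [5, 6].

***Lemma 3)*** *Let $0\le\epsilon<1$, $s=1-\epsilon$ and $0\le c\le(1-\sqrt\epsilon)^2$. Let $u$ be a random variable in $[0,1]$ with mean $\pi$, and put $\pi'=\min(\pi,1-\pi)$. Then*

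$$\mathbb EJ_s(u)+c\,[h(\pi)-\mathbb Eh(u)]\le J_s(\pi').$$

*Proof of Lemma 3)* For $\epsilon=0$ this follows from concavity of $h$, so let $\epsilon>0$. Put $f=J_s-ch$. Since $h(\pi)=h(\pi')$, we must show $\mathbb Ef(u)\le f(\pi')$. We have

$$f''(u)=\frac{c-s+s(1-c)u}{u(1-u)(1-su)}.$$

The numerator increases in $u$. At $u=\frac12$ it equals $\frac12[c(1+\epsilon)-(1-\epsilon)]$, which is nonpositive because $c\le1-\sqrt\epsilon$ and $\epsilon\le\sqrt\epsilon$. So $f$ is concave on $[0,u_0]$ and convex on $[u_0,1]$ for some $u_0\ge\frac12$.

Let $\ell$ be the tangent to $f$ at $\frac12$. With $z=\epsilon^{-1/2}>1$,

$$\ell(1)-f(1)=(1-c)\log2-\epsilon\log(1+1/\epsilon)\ge\epsilon\,\big[z\log4-\log(2+2z^2)\big]\ge0.$$

The last bracket is nonnegative because it vanishes at $z=1$ and has derivative at least $\log4-1>0$. Concavity gives $f\le\ell$ on $[0,u_0]$, and convexity then gives it on $[u_0,1]$.

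Next, $f(1-u)-f(u)$ vanishes at $u=\frac12$ and $u=1$. Between these points its second derivative is

$$\frac{s}{u(1-su)}-\frac{s}{(1-u)(1-s(1-u))}\le0,$$

since the first denominator exceeds the second by $(2u-1)\epsilon$. Hence $f(u)\le f(1-u)$ on $[\frac12,1]$.

Define $\psi=f$ on $[0,\frac12]$ and $\psi(u)=\min\{\ell(u),f(1-u)\}$ on $[\frac12,1]$. This function is continuous and concave on each half, and its slope does not increase at $\frac12$. So it is concave. We have shown that $\psi\ge f$, and Jensen's inequality gives $\mathbb Ef(u)\le\psi(\pi)\le f(\pi')$. ∎

***Theorem 4)*** *If $p_1+p_2\le1$, the sum capacity of (12) is*

$$C=T=\max_{\pi_1,\pi_2\in[0,1/2]}\Big[J_{1-p_1\pi_2}(\pi_1)+J_{1-p_2\pi_1}(\pi_2)\Big].$$

*Proof of Theorem 4)* We use Z-channel virtual outputs, as in [5]: let $\tilde Y_i=X_i(1-N_i)$. This is the channel $\mathsf Z_{1-p_i}$, so the extension is admissible because $p_j\le1-p_i$.

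We evaluate (5) through (6). Let $\pi_i=\Pr(X_i=1)$ and $u_i=\Pr(X_i=1|V_i)$. If $Y_i=0$ then $\tilde Y_i=0$, and if $Y_i=1$ then $X_i=1$. Therefore

$$I(X_i;S_i|V_i)=I(X_i;Y_i|V_i)=\mathbb EJ_{1-p_i\pi_j}(u_i).$$

When $X_j=0$, the pair $S_j$ is constant. When $X_j=1$, it is equivalent to $(N_j,N_jX_i)$. Therefore

$$I(V_i;S_j|X_j)=p_j\pi_j\,[h(\pi_i)-\mathbb Eh(u_i)].$$

Put $\pi_i'=\min(\pi_i,1-\pi_i)$ and $\epsilon_i=p_i\pi_j'$. Degradation gives $J_{1-p_i\pi_j}\le J_{1-\epsilon_i}$. Moreover,

$$p_j\pi_j\le(1-p_i)(1-\pi_j')\le(1-\sqrt{\epsilon_i})^2.$$

Lemma 3 now yields

$$I(X_i;S_i|V_i)+I(V_i;S_j|X_j)\le J_{1-p_i\pi_j'}(\pi_i').$$

Sum over $i$. The left side becomes the sum of the two bounds in (5). The right side becomes the TIN sum rate at $(\pi_1',\pi_2')$. ∎

### III.D) The Capacity Region of Weakly Coupled Channels

Assume $|\mathcal X_1|,|\mathcal X_2|\ge2$, and write $W_i(y|x_i,x_j)$ with the intended input first. Let $B_i(y|x_i)=\sum_{x_j}P_j(x_j)W_i(y|x_i,x_j)$. We use four parameters.

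- $\alpha$ is the smallest entry of $W_1$ and $W_2$.
- $\epsilon$ is the maximum of $\frac12\|W_i(\cdot|x_i,x_j)-W_i(\cdot|x_i,x_j')\|_1$ over $i,x_i,x_j,x_j'$.
- $\sigma$ is the minimum of $\|vB_i\|_1$ over $i$, over $P_j$, and over zero-sum row vectors $v$ with $\|v\|_1=1$.
- Let $c_i(x_j)$ be the capacity of the point-to-point channel $W_i(\cdot|\cdot,x_j)$. Let $g_i$ be the largest of these numbers minus the second largest, counted with multiplicity, and put $g=\min(g_1,g_2)$.

***Theorem 5)*** *Suppose $\alpha,\sigma>0$ and $\epsilon\le\alpha/2$, and put $\eta=4\epsilon^2/(\alpha\sigma^2)$.*

1. *If $\eta\le1$, then $C_w=T_w$ whenever $\eta w_1\le w_2$ and $\eta w_2\le w_1$.*
2. *If $\eta\log(1/\alpha)\le g$, then $\mathcal C=\mathcal T$.*

*Proof of Theorem 5)* *Part 1.* We use the erasure construction of [7], rebuilt for each $P$. Toss a fair coin. On heads, draw $Y_i$ from $B_i$ and set $\tilde Y_i=Y_i$. On tails, draw $Y_i$ from $2W_i-B_i$ and let $\tilde Y_i$ be an erasure. The entries of $2W_i-B_i$ are at least $\alpha-\epsilon\ge\alpha/2$, so this is an extension. Under $P$, both branches average to $B_i$. The coin is thus independent of $(X_i,Y_i)$, and (10) holds.

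For any law of $(V,X_i)$, independent of $X_j\sim P_j$, let $d=\mathbb E\|P_{X_i|V}-P_{X_i}\|_1^2$. Pinsker's inequality gives

$$I(V;S_i)\ge\sigma^2d/2,\qquad I(V;\tilde Y_i)\ge\sigma^2d/4.\tag{13}$$

For fixed $x_j$, the channel $W_j$ multiplies $\ell_1$ distances between laws of $X_i$ by at most $\epsilon$. The channel $2W_j-B_j$ multiplies them by at most $2\epsilon$. The heads branch at receiver $j$ carries no information about $X_i$. Using

$$D(\mu\|\mu')\le\frac{\|\mu-\mu'\|_2^2}{\min\mu'}\le\frac{\|\mu-\mu'\|_1^2}{2\min\mu'},$$

we obtain

$$I(V;Y_j|X_j=x_j)\le\frac{\epsilon^2d}{2\alpha}=\frac{\eta\sigma^2d}8,\qquad I(V;S_j|X_j=x_j)\le\frac{2\epsilon^2d}{\alpha}=\frac{\eta\sigma^2d}2.\tag{14}$$

Comparing (13) with (14) gives (4), and gives (9) for the stated weights. Theorem 2 applies.

*Part 2.* Every $c_i(x_j)$ is at most $\log(1/\alpha)$, so the hypothesis implies $\eta\le1$. By Part 1 and symmetry, it remains to treat $w_2<\eta w_1$.

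Let $x_2^*$ maximize $c_1$. For a product input, put $\theta=\Pr(X_2\ne x_2^*)$. Then

$$I(X_1;Y_1|X_2)\le c_1(x_2^*)-g\theta,$$

$$I(X_2;Y_2|X_1)\le\mathbb E\,D\big(W_2(\cdot|X_2,X_1)\,\big\|\,W_2(\cdot|x_2^*,X_1)\big)\le\theta\log(1/\alpha).$$

Since $w_2\log(1/\alpha)\le w_1g$, the elementary bound $C_w\le\max_P\sum_iw_iI(X_i;Y_i|X_j)$ gives $C_w\le w_1c_1(x_2^*)$. TIN attains this value with $X_2=x_2^*$.

Thus $C_w=T_w$ for all nonnegative weights. Both regions are compact, convex and closed under decreasing the rates, so they coincide. ∎

The condition in Part 2 is typical of weak coupling, because $\eta$ is quadratic in the coupling while $g$ is generically linear.

***Corollary 1)*** *Let $W_1^0,W_2^0$ be strictly positive point-to-point channels of full row rank, each with at least two inputs. Consider*

$$W_i(y|x_i,x_j)=W_i^0(y|x_i)+\tau\Delta_i(y|x_i,x_j),\qquad\sum_y\Delta_i(y|x_i,x_j)=0.$$

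*For every $(\Delta_1,\Delta_2)$ outside a finite union of hyperplanes, there is $\tau_0>0$ such that $\mathcal C=\mathcal T$ for $0<\tau<\tau_0$. The equality also holds on a neighborhood of each such channel.*

*Proof of Corollary 1)* As $\tau\to0$, the parameters $\alpha$ and $\sigma$ have positive limits, while $\epsilon=O(\tau)$. Hence $\eta=O(\tau^2)$.

Full row rank makes the mutual information of $W_i^0$ strictly concave in the input. So there is a unique optimal input $P_i^*$; call its output law $Q_i^*$. By Danskin's theorem, the derivative of the maximum is the partial derivative at this maximizer. Thus $c_i(x_j)=C(W_i^0)+\tau\Lambda_i(x_j)+o(\tau)$, where $C(W_i^0)$ is the capacity of $W_i^0$ and

$$\Lambda_i(x_j)=\sum_{x_i,y}P_i^*(x_i)\,\Delta_i(y|x_i,x_j)\log\frac{W_i^0(y|x_i)}{Q_i^*(y)}.$$

Since $C(W_i^0)>0$, the logarithm is nonconstant in $y$ for some $x_i$ in the support of $P_i^*$. Each equation $\Lambda_i(x_j)=\Lambda_i(x_j')$ with $x_j\ne x_j'$ therefore defines a proper hyperplane.

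Outside these hyperplanes, $g/\tau$ has a positive limit. The hypotheses of Theorem 5, Part 2, then hold strictly for small $\tau>0$. They persist on a neighborhood because all four parameters are continuous in the channel. ∎

***Remark 3:*** Some directions must be excluded. Let $X_1\in\mathbb Z_3$ and $X_2\in\{-1,1\}$, and let $Y_2$ be $X_2$ flipped with probability $1/4$. Let $Y_1=(X_1+N,A)$, where, given $x_2$, the noise $N$ has law $(\frac12,\frac14+\tau x_2,\frac14-\tau x_2)$ and $A$ is an independent sign with mean $\tau x_2$. For every small $\tau>0$, receiver 1 can first decode user 2 at a positive rate and then attain $R_1=\log3-H(N|X_2)$. Under TIN, $I(X_1;Y_1)\le\log3-H(N|A)$, which is strictly smaller unless $X_2$ is constant. Hence $\mathcal C\ne\mathcal T$.

## REFERENCES

[1] R. K. Farsani, "On the capacity region of the two-user interference channel," arXiv preprint, Feb. 2013.

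[2] X. Shang, G. Kramer, and B. Chen, "A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels," *IEEE Trans. Inf. Theory*, 2009.

[3] A. S. Motahari and A. K. Khandani, "Capacity bounds for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, 2009.

[4] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, 2009.

[5] S. Liu, C. Nair, and L. Xia, "Interference channels with very weak interference," *Proc. IEEE ISIT*, 2014.

[6] S. Liu, "Genie-based outer bounds for interference channels," Ph.D. dissertation, The Chinese University of Hong Kong.

[7] X. Qu, L. Fan, J. Chen, J. Wang, and Z. Dong, "Local stability of treating interference as noise: An explicit sum-capacity guarantee," arXiv:2611.35489, 2026.

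[8] S. Tan and S. A. Jafar, "An exact universal noisy-interference region in reduced parameters for the two-user Gaussian interference channel," arXiv:2612.33640, 2026.

[9] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, 2022.

[10] A. Gohari, C. Nair, and J. Zhao, "A new outer bound for the discrete memoryless two-user interference channel," presented at the Information Theory and Applications Workshop, 2026.

[11] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, 1981.

[12] C. Nair, L. Xia, and M. Yazdanpanah, "Sub-optimality of Han–Kobayashi achievable region for interference channels," *Proc. IEEE ISIT*, 2015.

[13] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.
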